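# Improving on local linear least squares for general error distributions: a classification of the classes closed under rescaling, sums and mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under symmetric errors, local composite quantile regression can estimate a mean function much more accurately than local least squares. We ask which assumptions on the error distribution can replace symmetry. We answer this for all classes of mean-zero densities that have a finite $p$th moment, $1<p\le2$, and are closed under rescaling, independent sums and mixing. A fixed weighted average of quantiles equals the mean throughout such a class if and only if the class lies in one member of an explicit one-parameter family $\mathcal S_\tau$. Here $\mathcal S_{1/2}$ consists of the symmetric laws. The other classes are also closed under the three operations, and their nondegenerate members are skewed with infinite variance.

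The classification determines the local minimax accuracy for a second-order smooth mean function, at a point and at a fixed confidence level, when the error law may vary with the covariate. Inside $\mathcal S_\tau$ the rate $n^{-2/5}$ is attainable. For the maximal classes, at densities with finite Fisher information, optimally weighted composite estimators approach the exact minimax constant. For every class contained in no $\mathcal S_\tau$, local linear least squares is minimax: in rate, $n^{-2(p-1)/(3p-1)}$, for all $p\in(1,2]$, and in exact constant for $p=2$.

*Keywords:* Nonparametric regression; Composite quantile regression; Asymmetric distribution; Infinite variance; Minimax efficiency

## 1. Introduction

Local linear least squares is the standard estimator of a smooth regression function, and it is asymptotically minimax among linear smoothers (Fan, 1993). Its accuracy is governed by the error variance. It can therefore be inefficient for non-normal errors, and it can lose its usual rate of convergence when the variance is infinite.

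Quantile regression (Koenker and Bassett, 1978) and composite quantile regression (CQR; Zou and Yuan, 2008) need no moments. Kai et al. (2010) developed local CQR, which estimates the mean function when the errors are symmetric. Sun et al. (2013) treated asymmetric errors in a location–scale model by weighting the quantiles so that their offsets from the mean cancel. Related efficient procedures were given by Linton and Xiao (2007) and Zhao and Xiao (2014). Recently, Young et al. (2026) attained the Fisher information bound without symmetry or independence, assuming a smooth conditional law and a consistent score estimator.

For asymmetric errors, these gains rely on the error shape being constant or smooth in the covariate, so that it can be learned from a wider window. Symmetry needs no such help. An odd estimating function is unbiased for all symmetric laws at once, however the law changes with the covariate. Symmetry also underlies adaptive location estimation, from Stone (1975) and Bickel (1982) to Wang and Gao (2026). This raises the question of which other assumptions on the errors can do the same work.

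We consider assumptions that survive the usual ways in which errors are formed: a change of scale, the addition of independent sources of error, and the pooling of subpopulations. Call a class of error laws *closed* if these three operations preserve it. We show that symmetry belongs to a one-parameter family of closed classes $\mathcal S_\tau$, $0<\tau<1$. A symmetric error is an arbitrary nonnegative variable times an independent random sign. In $\mathcal S_\tau$ the sign is replaced by an explicit skewed variable.

Our main result is that there are no other possibilities. Let $\mathcal F$ be any closed class of mean-zero densities with finite $p$th moments, and let the error density vary with the covariate in a neighbourhood of $f\in\mathcal F$. The pointwise minimax accuracy at a fixed confidence level is given below. The middle column assumes that the Fisher information $I(f)$ is finite.

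| | $\mathcal F\subset\mathcal S_\tau$ for some $\tau$ | Every other closed class |
|---|---|---|
| $1<p<2$ | rate $n^{-2/5}$ | rate $n^{-2(p-1)/(3p-1)}$, attained by least squares |
| $p=2$ | $\tau=1/2$, and the minimax variance is $1/I(f)$ | the minimax variance is $\operatorname{var}(f)$, attained by least squares |

For the class of *all* mean-zero laws, lower bounds of these kinds are classical (Bahadur and Savage, 1956; Chamberlain, 1987; Devroye et al., 2016). Their proofs tilt the error law or move its mass freely, which a smaller class need not permit. Our bounds apply even to a class generated by one density.

Several ideas come from probability theory. Burdick (1972) characterized symmetry through the medians of linear combinations. Scale mixtures closed under convolution were studied by Misiewicz et al. (2005). Our skewed sign has an extreme Boolean stable law (Speicher and Woroudi, 1997), and scale mixtures of Boolean stable laws were investigated by Arizmendi and Hasebe (2016). We use a contour rotation of the kind familiar for stable laws (Zolotarev, 1986) and the series representation of LePage et al. (1981). To our knowledge, the closure of $\mathcal S_\tau$ under ordinary convolution, the classification and its statistical consequences are new.

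Section 2 defines the classes $\mathcal S_\tau$ and a weighted composite estimator for them. Section 3 gives the classification, the minimax rates, the optimal weights and the exact constants. Section 4 contains examples. The regularity conditions and all proofs are in the Appendix.

## 2. Methodology

We observe independent copies $(T_i,Y_i)$, $i=1,\dots,n$, from the model

$$Y=m(T)+e,\qquad e\mid T=t\ \text{ has density } f_t, \tag{2.1}$$

where $T$ is scalar with density $f_T$. The target is $m(t_0)$. We assume throughout that $f_T$ is continuous and positive at $t_0$, and that $m$ belongs to the class $\mathcal M$ of functions with

$$|m(t)-m(t_0)-m'(t_0)(t-t_0)|\le M(t-t_0)^2/2\quad\text{for all }t.$$

Let $K$ be the Epanechnikov kernel, $h$ the bandwidth, and $K_i=K\{(T_i-t_0)/h\}$. Write the local linear least squares estimator as $\hat m_{ls}(t_0)=\sum_iW_iY_i$. We identify a density with the law it defines.

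### 2.1. Weighted local linear CQR and closed classes

In the model $e=\sigma(T)\varepsilon$ of Sun et al. (2013), the $k$th intercept of local CQR estimates $m(t_0)+\sigma(t_0)c_k$, where $c_k$ is a $\tau_k$-quantile of $\varepsilon$. A weighted sum of the intercepts is correctly centred when

$$\sum_{k=1}^q\omega_k=1,\qquad \sum_{k=1}^q\omega_kc_k=0. \tag{2.2}$$

We want to know when (2.2), or any other robust rule for locating the mean, can hold over a whole class of errors.

Fix $p\in(1,2]$. Let $\mathcal P_p$ be the set of densities with mean zero and finite $p$th absolute moment.

**Definition 1.** A nonempty class $\mathcal F$ of laws is *closed* if, for independent $X,X'$ with laws in $\mathcal F$, it contains the law of $sX$ for every $s>0$, the law of $X+X'$, and every mixture of the two laws.

No topological closedness is required. The smallest closed class containing given laws is said to be *generated* by them.

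### 2.2. The τ-symmetric distributions

For $0<\tau<1$, put

$$\psi_\tau(x)=\tau-\frac12+\frac1\pi\arctan(x+\cot\pi\tau).$$

This function is bounded and strictly increasing, with $\psi_\tau(0)=0$. For $x\ne0$, $\psi_\tau(ux)$ tends to the quantile score $\tau-1\{x<0\}$ as $u\to\infty$.

**Definition 2.** A law, or a finite signed measure, $\nu$ is *$\tau$-symmetric* if

$$\int\psi_\tau(ux)\,\nu(dx)=0\quad\text{for every }u>0. \tag{2.3}$$

The class of $\tau$-symmetric laws is denoted by $\mathcal S_\tau$.

We next define the skewed sign $B_\tau$. For $\tau<1/2$, let $a=1/(1-\tau)$. The variable $B_\tau$ equals $1$ with probability $1-\tau$, and its remaining mass has density

$$\frac{|\sin\pi a|}{\pi}\,\frac{|x|^{a-1}}{|x|^{2a}-2|x|^a\cos\pi a+1},\qquad x<0. \tag{2.4}$$

Let $B_{1/2}=\pm1$ with equal probabilities, and let $B_\tau=-B_{1-\tau}$ for $\tau>1/2$.

### 2.3. Weighted composite estimation for τ-symmetric errors

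Let $\varrho_\tau(x)=\int_0^x\psi_\tau$, a strictly convex version of the check loss. Let $\tilde\ell$ be the affine function $\ell$ that minimizes $\sum_iK_i\varrho_\tau\{Y_i-\ell(T_i)\}$. For distinct $u_1,\dots,u_q>0$ and weights $\omega=(\omega_1,\dots,\omega_q)^\top$, define

$$\hat m_\omega(t_0)=\tilde\ell(t_0)+\sum_{k=1}^q\omega_k\sum_{i=1}^nW_i\,\psi_\tau\big[u_k\{Y_i-\tilde\ell(T_i)\}\big]. \tag{2.5}$$

This estimator combines several amounts of smoothing at one quantile level. By (2.3), each of its scores is unbiased under every $\tau$-symmetric law.

## 3. Asymptotic properties

### 3.1. Classification of the error classes

**Theorem 1.** *Let $0<\tau<1$.*

*(a) The class $\mathcal S_\tau$ is closed, and it contains its weak limits.*

*(b) A law belongs to $\mathcal S_\tau$ if and only if it is the law of $RB_\tau$ for some $R\ge0$ independent of $B_\tau$. In particular, $\mathcal S_{1/2}$ is the class of laws symmetric about zero.*

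*(c) A member of $\mathcal S_\tau$ with no atom at zero gives mass $\tau$ to $(-\infty,0)$, and an integrable member has mean zero. For $\tau\ne1/2$, the class $\mathcal S_\tau\cap\mathcal P_p$ is nonempty if and only if $1-1/p<\tau<1/p$.*

As with symmetry, the shape on one side of zero is arbitrary and determines the other side. The next theorem shows that these classes exhaust the closed classes on which the mean can be located robustly. For $X$ with density $f\in\mathcal P_p$, put

$$\beta(f)=-\frac2\pi\,\frac{E(X\log|X|)}{E|X|}.$$

**Theorem 2.** *Let $1<p\le2$ and let $\mathcal F\subset\mathcal P_p$ be closed. The following are equivalent.*

*(i) $\mathcal F\subset\mathcal S_\tau$ for some $\tau\in(0,1)$.*

*(ii) There are levels $\tau_1,\dots,\tau_q\in(0,1)$ and real weights such that every member of $\mathcal F$ has $\tau_k$-quantiles $c_k$ satisfying (2.2).*

*(iii) Some translation equivariant functional, defined and continuous in total variation on all densities, vanishes on $\mathcal F$.*

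*(iv) $\beta$ is constant on $\mathcal F$.*

*For $p=2$, these conditions hold if and only if every member of $\mathcal F$ is symmetric.*

**Remark 1.** The maximal closed subclasses of $\mathcal P_p$ with these properties are therefore the nonempty classes $\mathcal S_\tau\cap\mathcal P_p$. The theorem also gives a characterization of a single law. Let $X_1,X_2,\dots$ be independent with density $f\in\mathcal P_p$. Then $P(\sum_{j\le k}s_jX_j<0)=\tau$ for all $k$ and all $s_j>0$ if and only if $f\in\mathcal S_\tau$. To see this, apply Theorems 1 and 2 to the class generated by $f$.

### 3.2. Minimax rates

Put $\|g\|=\int(1+|x|^p)|g(x)|\,dx$ and $\mathcal F(f,\delta)=\{g\in\mathcal F:\|g-f\|\le\delta\}$. Fix $\alpha\in(0,1/2)$. The *minimax radius* $\mathcal R_n(f,\delta)$ is the infimum of the numbers $r$ for which some estimator satisfies

$$P\{\hat m-m(t_0)>r\}\le\alpha,\qquad P\{\hat m-m(t_0)<-r\}\le\alpha \tag{3.1}$$

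whenever $m\in\mathcal M$ and $f_t\in\mathcal F(f,\delta)$ for all $t$. The estimator may depend on $\mathcal F$, $f$ and $\delta$. This criterion is due to Huber (1968). For related exact calculations in Gaussian regression, see Donoho (1994) and Armstrong and Kolesár (2018).

**Theorem 3.** *Assume conditions (C1)–(C3) of the Appendix. Let $1<p\le2$, let $\mathcal F\subset\mathcal P_p$ be closed, and fix $f\in\mathcal F$ and $\delta>0$.*

*(a) If $\mathcal F\subset\mathcal S_\tau$, then $\mathcal R_n(f,\delta)=O(n^{-2/5})$. This rate is attained by $\tilde\ell(t_0)$, and it is exact if $I(f)<\infty$.*

*(b) If $\mathcal F$ is contained in no $\mathcal S_\tau$, then*

$$\mathcal R_n(f,\delta)\asymp n^{-2(p-1)/(3p-1)}.$$

*This rate is attained by $\hat m_{ls}(t_0)$ with $h=n^{-(p-1)/(3p-1)}$.*

*(c) In case (b), the minimax radius is at least of order $n^{-(p-1)/p}$ even if $m$ is known to be constant and $e$ is independent of $T$.*

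**Remark 2.** For $p<5/3$, the rate in (c) is slower than $n^{-2/5}$. In that range the dichotomy already holds for identically distributed errors: the rate $n^{-2/5}$ is attainable uniformly over $\mathcal F(f,\delta)$ if and only if $\mathcal F$ lies in some $\mathcal S_\tau$. This covers every method of estimating CQR weights from the data.

### 3.3. Asymptotic normality and optimal weights

For a density $f$, define the vector $d$ and the matrix $\Sigma$ by

$$d_k=u_k\int\psi_\tau'(u_kx)f(x)\,dx,\qquad \Sigma_{kl}=\int\psi_\tau(u_kx)\psi_\tau(u_lx)f(x)\,dx.$$

**Theorem 4.** *Assume (C1)–(C3) and $h\asymp n^{-1/5}$. Let $m\in\mathcal M$ and $f_t\in\mathcal S_\tau$, both possibly depending on $n$, with $\sup_{|t-t_0|\le h}\int|f_t-f|\to0$. If $\omega^\top d=1$, then*

$$\sqrt{nh}\,\{\hat m_\omega(t_0)-m(t_0)-b_n\}\ \xrightarrow{d}\ N\Big(0,\ \frac{3\,\omega^\top\Sigma\omega}{5f_T(t_0)}\Big),$$

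*where $b_n=\sum_iW_im(T_i)-m(t_0)$ satisfies $|b_n|\le\{1+o_p(1)\}Mh^2/10$. The same holds for estimated weights that converge to $\omega$ in probability.*

No moments are needed here. The functions $\psi_\tau(u_k\,\cdot)$ are real analytic and their derivatives have distinct complex poles, so $\Sigma$ is invertible. The optimal weights and their variance factor are

$$\omega^*=\frac{\Sigma^{-1}d}{d^\top\Sigma^{-1}d},\qquad \omega^{*\top}\Sigma\omega^*=\frac1{d^\top\Sigma^{-1}d}.$$

The entries of $d$ and $\Sigma$ are means of bounded Lipschitz functions, so kernel averages over the residuals $Y_i-\tilde\ell(T_i)$ estimate them consistently. Define

$$J_\tau(f)=\sup_{q,\,u_1,\dots,u_q}d^\top\Sigma^{-1}d.$$

### 3.4. Asymptotic efficiency

Let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function, and put

$$h_n(V)=\Big\{\frac{15z_\alpha^2V}{4M^2nf_T(t_0)}\Big\}^{1/5},\qquad r_n(V)=\frac M2\,h_n(V)^2.$$

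We call $V$ the *minimax variance* of $\mathcal F$ at $f$ if

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{\mathcal R_n(f,\delta)}{r_n(V)}=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\mathcal R_n(f,\delta)}{r_n(V)}=1.$$

A ratio of minimax variances is thus a ratio of the sample sizes needed for equal accuracy.

**Theorem 5.** *Assume (C1)–(C3). Let $1<p\le2$, let $\mathcal F\subset\mathcal P_p$ be closed, and let $f\in\mathcal F$.*

*(a) If $p=2$ and $\mathcal F$ has at least one asymmetric member, the minimax variance at $f$ is $\operatorname{var}(f)$. It is attained by local linear least squares.*

*(b) If $\mathcal F=\mathcal S_\tau\cap\mathcal P_p$ and $I(f)<\infty$, the minimax variance at $f$ is $1/J_\tau(f)$. The estimators (2.5) with optimal weights approach it arbitrarily closely.*

*(c) If every member of $\mathcal F$ is symmetric and $I(f)<\infty$, the minimax variance at $f$ is $1/J_{1/2}(f)=1/I(f)$.*

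**Remark 3.** Part (c) is the familiar bound for symmetric errors and is included for comparison. Part (a) holds at every $f\in\mathcal F$, including the symmetric ones. One asymmetric member therefore removes the whole asymptotic gain over least squares.

This does not conflict with Sun et al. (2013) or Young et al. (2026), who restrict how the error law changes with $t$. It shows that, for closed classes with finite variance, some such restriction is necessary once symmetry is dropped. The result is asymptotic for a fixed class, and it does not rule out finite-sample gains under slight asymmetry.

## 4. Examples

**Example 1 (a skewed analogue of symmetry).** The variable $B_{1/3}$ equals $1$ with probability $2/3$ and has density $|x|^{1/2}/\{\pi(1+|x|^3)\}$ on $x<0$. Any sum of independent errors of the form $RB_{1/3}$ is again of this form. If $R>0$ is integrable, the mean of $RB_{1/3}$ is zero, and zero is also a $1/3$-quantile.

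**Example 2 (stable errors).** Let $p=3/2$, and let $f$ be a skewed stable density with mean zero and index $1.8$. The class generated by $f$ consists of its finite scale mixtures, which all give the same mass $\tau$ to $(-\infty,0)$. By Theorem 2 it lies in $\mathcal S_\tau$, with $\tau\neq1/2$, and the rate $n^{-2/5}$ is attainable.

Now also allow independent normal measurement error. The class generated by $f$ and a normal density lies in no $\mathcal S_\tau$, and the minimax rate falls to $n^{-2/7}$. With identically distributed errors it is no faster than $n^{-1/3}$.

**Example 3 (finite variance).** Let $p=2$, and let $f$ be the $t_\nu$ density with $\nu>2$. In the class generated by $f$, the minimax variance at $f$ is $(\nu+3)/(\nu+1)$. If a centred gamma or lognormal density is added to the generators, it becomes $\nu/(\nu-2)$. The required sample size doubles at $\nu=3$, and the factor is unbounded as $\nu\downarrow2$.

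## Appendix. Conditions and proofs

The following conditions are used.

**(C1)** The pairs $(T_i,Y_i)$ are independent copies from (2.1), and $f_t(x)$ is jointly measurable. The density $f_T$ is fixed, and is continuous and positive at $t_0$.

**(C2)** The function $m$ is measurable and belongs to $\mathcal M$, with $M>0$ fixed.

**(C3)** $K(s)=\frac34(1-s^2)_+$. Estimators are set to zero if fewer than two $K_i$ are positive.

The letter $c$ denotes positive constants that may change between occurrences. Total variation distance means $\sup_A|P(A)-Q(A)|$. We use the inequality of von Bahr and Esseen (1965): for independent centred variables and $1\le p\le2$,

$$E\Big|\sum_jX_j\Big|^p\le2\sum_jE|X_j|^p. \tag{A.1}$$

### Proof of Theorem 1

Since $\psi_{1-\tau}(x)=-\psi_\tau(-x)$, we may assume $\tau\le1/2$. Put $b=\cot\pi\tau$ and $\gamma=\pi(1/2-\tau)$, and consider the ray

$$\Gamma=\{z:\arg z=\pi/2+\gamma\}=\{(i-b)/u:u>0\}.$$

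For a finite signed measure $\nu$ and $\operatorname{Im}z>0$, let $G_\nu(z)=\int(z-x)^{-1}\nu(dx)$ and $H_\nu(z)=zG_\nu(z)$. Then

$$\operatorname{Im}H_\nu\Big(\frac{i-b}u\Big)=-\int\frac{ux}{1+(b+ux)^2}\,\nu(dx)=-\pi u\,\frac d{du}\int\psi_\tau(ux)\,\nu(dx).$$

The last integral tends to zero as $u\downarrow0$. Hence

$$\nu\text{ is }\tau\text{-symmetric}\iff H_\nu\text{ is real on }\Gamma. \tag{A.2}$$

**(a)** Rescaling, mixing and weak limits clearly preserve (2.3). It remains to treat the convolution of $\mu,\nu\in\mathcal S_\tau$.

Let $w^*=e^{i(\pi+2\gamma)}\bar w$ be the reflection of $w$ in $\Gamma$. By (A.2) and Schwarz reflection, $H_\mu$ and $H_\nu$ extend holomorphically to the sector $\Omega=\{0<\arg w<\pi+2\gamma\}$, with $H(w^*)=\overline{H(w)}$. The corresponding extensions of $G=H/w$ satisfy $|G(w^*)|=|G(w)|$. Also $|G(w)|\le1/\operatorname{Im}w$ in the upper half-plane.

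Fix $z\in\Gamma$. We have

$$G_{\mu*\nu}(z)=\frac i{2\pi}\int_{\mathbb R}G_\mu(z/2+t)\,G_\nu(z/2-t)\,dt. \tag{A.3}$$

For point masses this is a residue calculation. The general case follows by Fubini's theorem, since the $L^2(dt)$ norms of $(z/2\pm t-x)^{-1}$ do not depend on $x$.

If $\gamma>0$, rotate the line of integration to $e^{i\gamma}\mathbb R$. For $0\le\vartheta\le\gamma$, the line $z/2+e^{i\vartheta}\mathbb R$ lies in $\{\vartheta<\arg w<\vartheta+\pi\}\subset\Omega$. The integrand is therefore holomorphic on the region swept out.

Consider the arc $t=re^{i\vartheta}$, $0\le\vartheta\le\gamma$. The point $z/2+t$ has imaginary part at least $c(1+r\vartheta)$. The reflection of $z/2-t$ is $z/2+re^{i(2\gamma-\vartheta)}$, whose imaginary part is at least $cr$ because $2\gamma-\vartheta\in[\gamma,2\gamma]\subset(0,\pi)$. The arc thus contributes at most

$$c\int_0^\gamma(1+r\vartheta)^{-1}d\vartheta\longrightarrow0\qquad(r\to\infty).$$

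The opposite arc is handled by interchanging $\mu$ and $\nu$. This justifies the rotation.

For any $\gamma\ge0$, substituting $t=-ivz/2$ now gives

$$H_{\mu*\nu}(z)=\frac1\pi\int_{\mathbb R}H_\mu\Big\{\frac z2(1-iv)\Big\}H_\nu\Big\{\frac z2(1+iv)\Big\}\frac{dv}{1+v^2}.$$

Replacing $v$ by $-v$ reflects both arguments in $\Gamma$, and so conjugates the integrand. The integral is therefore real, and $\mu*\nu\in\mathcal S_\tau$ by (A.2).

**(b)** We first show that the law of $B_\tau$ is $\tau$-symmetric. This is clear for $\tau=1/2$. For $\tau<1/2$, the function $(z-z^{1-a})^{-1}$ maps the upper half-plane to the lower one and is asymptotic to $1/z$ at infinity. By the Nevanlinna representation, it equals $G_\mu$ for a probability law $\mu$.

Stieltjes inversion gives an atom of mass $1/a=1-\tau$ at $1$ and the density (2.4) on $x<0$. The substitution $y=|x|^a$ shows that (2.4) has mass $1-1/a=\tau$. Thus $\mu$ is the law of $B_\tau$. Since $\arg z=\pi/a$ on $\Gamma$, we have $H_\mu(z)=(1+|z|^{-a})^{-1}$ there, which is real. Hence $B_\tau$, and so every $RB_\tau$, has a $\tau$-symmetric law.

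For the converse, write $\lambda\circ B_\tau$ for the mixture of the laws of $rB_\tau$ with respect to $\lambda(dr)$. We show that every $\tau$-symmetric finite signed measure $\nu$ satisfies

$$\nu=\lambda\circ B_\tau+\nu(\{0\})\,\delta_0,\qquad \lambda=(1-\tau)^{-1}\nu|_{(0,\infty)}. \tag{A.4}$$

The difference $\nu_0=\nu-\lambda\circ B_\tau$ is $\tau$-symmetric and is carried by $(-\infty,0]$. Thus $H_{\nu_0}$ is holomorphic off that half-line. It is real on both edges of the sector $0\le\arg z\le\pi(1-\tau)$. It is also bounded there, because $|z-x|\ge|z|\sin\pi\tau$ for $x\le0$.

A bounded harmonic function on a sector that vanishes on both edges is zero, by the Phragmén–Lindelöf principle. So $\operatorname{Im}H_{\nu_0}=0$ on the sector, and $H_{\nu_0}$ is constant. Therefore $\nu_0$ is a multiple of $\delta_0$, which proves (A.4). When $\nu$ is a probability law, let $R$ have law $\lambda+\nu(\{0\})\delta_0$.

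**(c)** Letting $u\to\infty$ in (2.3) gives the first claim. Dividing (2.3) by $u$ and letting $u\downarrow0$ gives the second. For $\tau<1/2$, (2.4) shows that $E|B_\tau|^p<\infty$ exactly when $p<1/(1-\tau)$. The last claim follows from (b); for existence, take $R$ uniform on $(0,1)$. ∎

### Two lemmas on closed classes

Let $\mathcal F\subset\mathcal P_p$ be closed. Let $\mathcal G$ be its closure in the $p$th Wasserstein metric, in which convergence means convergence in $L^p$ under a suitable coupling.

The class $\mathcal G$ is closed in the sense of Definition 1 and contains $\delta_0$. By finite approximation, it contains every countable mixture of its members that has a finite $p$th moment. Likewise, if $X$ has law in $\mathcal G$, so does $RX$ for every independent $R\ge0$ with $ER^p<\infty$. Let $\bar{\mathcal F}$ be the set of densities in $\mathcal G$.

**Lemma 1.** *(a) For $g\in\mathcal P_p$, the map $\mu\mapsto g*\mu$ is continuous from the Wasserstein metric to $\|\cdot\|$.*

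*(b) The class $\mathcal F$ is $\|\cdot\|$-dense in $\bar{\mathcal F}$.*

*(c) An estimator satisfying (3.1) over $\mathcal F(f,\delta)$ also satisfies it when $f_t\in\bar{\mathcal F}$ and $\sup_t\|f_t-f\|\le\delta/2$. The same holds within the submodel in which $f_t$ does not depend on $t$.*

*Proof.* (a) Let $U_k\to U$ in $L^p$. Continuity of translation in $L^1$ gives $E\int|g(x-U_k)-g(x-U)|\,dx\to0$. The $p$th moments of the convolutions also converge, so Scheffé's lemma gives convergence in $\|\cdot\|$.

(b) Let $g_k\in\mathcal F$ tend to $g\in\bar{\mathcal F}$ in the Wasserstein metric. Let $f^{(s)}$ be a fixed member of $\mathcal F$ rescaled by $s$. By (a), $f^{(s)}*g_k\to f^{(s)}*g$ in norm as $k\to\infty$, and $f^{(s)}*g\to g$ in norm as $s\downarrow0$.

(c) Fix a norm-dense sequence in $\mathcal F$ and $\eta<\delta/2$. Replace each $f_t$ by the first term of the sequence within distance $\eta$ of it. This choice is measurable, and it changes the law of the sample by at most $n\eta$ in total variation. Let $\eta\downarrow0$. ∎

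From now on $Z$ denotes a standard Cauchy variable.

**Lemma 2.** *For $g\in\mathcal F$, $\theta\ge0$ and $L>0$, there is a law $\mu^g_{\theta,L}\in\mathcal G$ whose $p$th absolute moment is at most $c\,\theta L^{p-1}$, and whose total variation distance from the law of $\theta\{Z+\beta(g)\}$ is at most $c\,\theta/L$. The constant $c$ depends only on $g$ and $p$.*

*Proof.* For $\theta=0$ take $\delta_0$. Otherwise let $X,X_1,X_2,\dots$ be independent with density $g$, and put $\kappa=2/(\pi E|X|)$. Let $(s_j)$ be an independent Poisson process on $(0,\infty)$ with intensity $\kappa\theta s^{-2}ds$.

For $0<\eta<L$, the sum $\sum_{\eta<s_j\le L}s_jX_j$ is a Poisson sum of scale mixtures of $g$, so its law is in $\mathcal G$. Applying (A.1) conditionally on $(s_j)$ bounds its $p$th moment by

$$2\kappa\theta\,E|X|^p\int_\eta^Ls^{p-2}\,ds.$$

The same bound shows that these sums converge in $L^p$ as $\eta\downarrow0$. Let $\mu^g_{\theta,L}$ be the law of the limit. It lies in $\mathcal G$ and satisfies the moment bound.

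Now add the finitely many terms with $s_j>L$. There are none except on an event of probability at most $\kappa\theta/L$. The resulting variable has log characteristic function

$$\kappa\theta\int_0^\infty\big(Ee^{is\xi X}-1\big)s^{-2}\,ds.$$

For real $y$ there is the identity (Sato, 1999, Lemma 14.11)

$$\int_0^\infty\big(e^{isy}-1-isy1\{s\le1\}\big)s^{-2}\,ds=-\frac\pi2|y|-iy\log|y|+ic_1y,$$

where $c_1$ is a real constant. The integral of the absolute value is at most $c(1+|y|^p)$. Put $y=\xi X$, take expectations, and use $EX=0$. The log characteristic function becomes $-\theta|\xi|+i\theta\beta(g)\xi$, as required. ∎

### Proof of Theorem 2

*(i) implies (ii) and (iii).* By Theorem 1(c), zero is a $\tau$-quantile of every member, so (ii) holds with $q=1$. For (iii), take the unique root $\theta$ of $\int\psi_\tau(x-\theta)g(x)\,dx=0$. It is equivariant, and it is continuous in $g$ because $\psi_\tau$ is bounded and strictly increasing.

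*Each of (ii) and (iii) implies (iv).* Let $g\in\mathcal F$. The densities $f^{(s)}*\mu^g_{1,L}\in\bar{\mathcal F}$ tend in total variation to the law of $Z+\beta(g)$ as $s\downarrow0$ and $L\to\infty$. By Lemma 1(b), this law is a total variation limit of members of $\mathcal F$.

Its quantiles are unique, so under (ii) we may pass to the limit in (2.2). This gives $\beta(g)=\sum_k\omega_k\cot\pi\tau_k$. Under (iii), continuity and equivariance show that $-\beta(g)$ is the value of the functional at the law of $Z$. In both cases $\beta(g)$ does not depend on $g$.

*(iv) implies (i).* Write the common value of $\beta$ as $b=\cot\pi\tau$, and put

$$\chi(x)=x\log|x|+\tfrac\pi2\,b|x|.$$

Then $\chi$ has mean zero under every member of $\mathcal F$. It is continuous and $|\chi(x)|\le c(1+|x|^p)$, so it also has mean zero under every member of $\mathcal G$.

Let $X$ have density $g\in\mathcal F$, and put $D(y)=E\chi(y+X)-\chi(y)$. This function is continuous. To see that it is bounded, note that $\chi(sx)-s\chi(x)$ is linear in $x$ for $s>0$. For $y\ne0$, with $v=x/|y|$ and $\pm$ the sign of $y$, it follows that

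$$|\chi(y+x)-\chi(y)-x\chi'(y)|=|y|\,|\chi(\pm1+v)-\chi(\pm1)-v\chi'(\pm1)|\le c|y||v|^p.$$

Since $EX=0$, we get $|D(y)|\le c|y|^{1-p}$. So $D$ is bounded.

Both $\mu^g_{1,L}$ and $g*\mu^g_{1,L}$ lie in $\mathcal G$, so $\int D\,d\mu^g_{1,L}=0$. Letting $L\to\infty$ gives $ED(b+Z)=0$. The bound $|\chi(x+y)-\chi(y)|\le c(1+|x|)\log(2+|x|+|y|)$ allows us to interchange expectations. Thus $EA(X)=0$, where

$$A(x)=E\{\chi(x+b+Z)-\chi(b+Z)\}.$$

We have $E\log|y+Z|=\frac12\log(1+y^2)$ and $E\operatorname{sgn}(y+Z)=\frac2\pi\arctan y$. Hence

$$A'(x)=1+\tfrac12\log\{1+(x+b)^2\}+b\arctan(x+b),\qquad xA''(x)=1-\frac{1+b^2}{1+(x+b)^2}.$$

Because $\mathcal F$ is closed under rescaling, $EA(uX)=0$ for every $u>0$. Dominated convergence allows two differentiations in $u$, which give

$$0=uE\{X^2A''(uX)\}=EX-(1+b^2)\,E\frac X{1+(b+uX)^2}.$$

As $EX=0$, the derivative of $E\psi_\tau(uX)$ vanishes for all $u>0$. Hence $g\in\mathcal S_\tau$.

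The assertion for $p=2$ follows from Theorem 1(b) and (c). ∎

### Two lemmas on estimation

The least squares weights reproduce affine functions. If $h\to0$ and $nh\to\infty$, the law of large numbers and (C1) give $W_i=\{1+o_p(1)\}K_i/\{nhf_T(t_0)\}$ uniformly in $i$. Therefore $\max_i|W_i|=O_p\{(nh)^{-1}\}$ and, in probability,

$$\sum_i|W_i|\to1,\qquad nhf_T(t_0)\sum_iW_i^2\to\frac35,\qquad h^{-2}\sum_i|W_i|(T_i-t_0)^2\to\frac15. \tag{A.5}$$

In particular, $|b_n|\le\{1+o_p(1)\}Mh^2/10$ uniformly over $\mathcal M$.

**Lemma 3.** *Let $h\asymp n^{-1/5}$ and $c_0>0$. Suppose that $f_t\in\mathcal S_\tau$ and $\int\psi_\tau'f_t\ge c_0$ for $|t-t_0|\le h$. Then $\sup_{|t-t_0|\le h}|\tilde\ell(t)-m(t)|=O_p(h^2)$, uniformly over such errors and over $m\in\mathcal M$.*

*Proof.* Let $\ell_0$ be the tangent to $m$ at $t_0$, and put $x_i=(1,(T_i-t_0)/h)^\top$. Parametrize affine functions by $\ell(T_i)=\ell_0(T_i)+x_i^\top v$. Let $S(v)$ be the negative gradient of the objective, divided by $nh$. Since $\psi_\tau'$ and $\psi_\tau''$ are bounded, uniformly in $v$,

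$$S(v)=\frac1{nh}\sum_iK_ix_i\psi_\tau(e_i)-\Big\{\frac1{nh}\sum_iK_ix_ix_i^\top\psi_\tau'(e_i)\Big\}v+O_p(h^2+|v|^2).$$

The first term is centred, so it is $O_p\{(nh)^{-1/2}\}=O_p(h^2)$. The matrix differs by $o_p(1)$ from its expectation, whose smallest eigenvalue is bounded away from zero.

Thus, for large $N$ and then large $n$, we have $v^\top S(v)<0$ on the whole circle $|v|=Nh^2$ with probability arbitrarily close to one. By convexity, the minimizer then lies inside the circle. ∎

Our lower bounds use the bump

$$v_n(t)=\tfrac M2\{h^2-(t-t_0)^2\}_+.$$

Both $v_n$ and $-v_n$ belong to $\mathcal M$. They also use the standard reduction to testing. If (3.1) holds for two models whose values of $m(t_0)$ differ by more than $2r$, then comparing $\hat m$ with the midpoint gives a test whose two error probabilities are at most $\alpha$.

**Lemma 4.** *Let $g\in\bar{\mathcal F}$, with $\|g-f\|<\delta/2$ and $I(g)<\infty$. Let $w$ satisfy $|w|\le cg$ and $\int w=0$, and suppose that $g-\theta w\in\bar{\mathcal F}$ for small $|\theta|$. Put $J=\int(g'+w)^2/g$. If $V>0$ and $JV<1$, then $\mathcal R_n(f,\delta)\ge r_n(V)$ for all large $n$.*

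*Proof.* Take $h=h_n(V)$, and compare the two models $m=\pm v_n$, $f_t=g\mp v_n(t)w$. Lemma 1(c) applies to them for large $n$.

The conditional density of $Y$ is $(g-\theta w)(y-\theta)$ with $\theta=\pm v_n(T)$. Since $I(g)<\infty$ and $w/g$ is bounded, this family is differentiable in quadratic mean at $\theta=0$. Its score is $-(g'+w)/g$ and its information is $J$. Moreover $\max_iv_n(T_i)\to0$, and

$$\sum_iv_n(T_i)^2=\{1+o_p(1)\}\tfrac4{15}M^2nh^5f_T(t_0)=z_\alpha^2V+o_p(1).$$

Apply Le Cam's local asymptotic normality expansion (see van der Vaart, 1998, Chapter 7) conditionally on the design. The two log likelihood ratios against $\theta\equiv0$ equal $\pm\Lambda_n-s^2/2+o_p(1)$, where $s^2=z_\alpha^2JV$ and $\Lambda_n\to N(0,s^2)$ in law.

The two error probabilities of any test therefore sum to at least $2\Phi(-s)+o(1)$. This exceeds $2\alpha$ for large $n$. The two values of $m(t_0)$ differ by $2r_n(V)$, and the result follows. ∎

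### Proof of Theorem 3

**(a)** The class $\mathcal F(f,\delta)$ has bounded $p$th moments, so it is tight. Hence $\int\psi_\tau'g$ is bounded away from zero on it, and Lemma 3 gives the upper bound. If $I(f)<\infty$, Lemma 4 with $g=f$ and $w=0$ gives the lower bound.

**(b)** By (A.1), applied conditionally on the design, and by (A.5),

$$\hat m_{ls}(t_0)-m(t_0)=O_p\{h^2+(nh)^{-(p-1)/p}\}$$

uniformly over the model. The stated bandwidth gives the upper bound.

For the lower bound, Theorem 2 provides $g_0,g_1\in\mathcal F$ with $\Delta=\beta(g_1)-\beta(g_0)>0$. Put $\theta(t)=v_n(t)/\Delta$, and compare the models

$$m=v_n,\quad f_t=f*\mu^{g_0}_{\theta(t),L}\qquad\text{and}\qquad m=0,\quad f_t=f*\mu^{g_1}_{\theta(t),L}.$$

Choose $L$ by $h^2L^{p-1}=\eta$. By Lemmas 2 and 1(a), a sufficiently small fixed $\eta>0$ ensures $\sup_t\|f_t-f\|\le\delta/2$ in both models.

We have $v_n(t)+\theta(t)\beta(g_0)=\theta(t)\beta(g_1)$. Both conditional laws of $Y$ given $T=t$ are therefore within $c\,\theta(t)/L$ of the same law, namely $f$ convolved with the law of $\theta(t)\{Z+\beta(g_1)\}$. The total variation distance between the two samples is at most

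$$c\,nh^3/L=c\,\eta^{-1/(p-1)}\,n\,h^{(3p-1)/(p-1)}.$$

This is below $1-2\alpha$ when $h$ is a small constant times $n^{-(p-1)/(3p-1)}$. The reduction to testing gives $\mathcal R_n(f,\delta)\ge Mh^2/4$.

**(c)** Use the same construction with $\theta$ constant in $t$, with $m=\theta\Delta$ or $m=0$, and with $\theta L^{p-1}=\eta$. The distance between the samples is at most $c\,\eta^{-1/(p-1)}n\theta^{p/(p-1)}$. Take $\theta$ to be a small constant times $n^{-(p-1)/p}$. ∎

### Proof of Theorem 4

Put $\psi(x)=\sum_k\omega_k\psi_\tau(u_kx)$. Then $\int\psi f_t=0$, $\int\psi'f=1$ and $\int\psi^2f=\omega^\top\Sigma\omega$. Let $D_i=m(T_i)-\tilde\ell(T_i)$. Lemma 3 applies for large $n$, so $D_i=O_p(h^2)$ uniformly in the window. Since the $W_i$ reproduce $\tilde\ell$, a Taylor expansion gives

$$\hat m_\omega(t_0)-m(t_0)-b_n=\sum_iW_i\psi(e_i)+\sum_iW_iD_i\{\psi'(e_i)-1\}+O_p(h^4).$$

For uniformly bounded $a_i$ that depend only on the design, $\sum_iW_ia_i\{\psi'(e_i)-1\}=o_p(1)$, because its conditional mean and variance tend to zero. In the notation of Lemma 3, $D_i=(m-\ell_0)(T_i)-x_i^\top v$ with $v=O_p(h^2)$. The second sum is therefore $o_p(h^2)$.

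The first sum has the stated normal limit by (A.5) and the Lindeberg theorem, applied conditionally on the design. Finally, each inner sum in (2.5) is $O_p(h^2)$. Replacing $\omega$ by a consistent estimate thus changes the estimator by $o_p(h^2)$. ∎

### Proof of Theorem 5

*Upper bounds.* Consider any sequence of models with $\sup_t\|f_t-f\|\to0$. In case (a), the variances of the $f_t$ tend uniformly to $V=\operatorname{var}(f)$. The Lindeberg condition holds because

$$\int_{|x|>N}x^2f_t\le\int_{|x|>N}x^2f+\|f_t-f\|.$$

Hence $\hat m_{ls}$ has the limit in Theorem 4, with $V$ in place of $\omega^\top\Sigma\omega$. In cases (b) and (c), use Theorem 4 with optimal weights. Then $V=1/(d^\top\Sigma^{-1}d)$, which can be taken arbitrarily close to $1/J_\tau(f)$.

With $h=h_n(V)$, the bias bound $Mh^2/10$ equals $r_n(V)/5$. The asymptotic standard deviation, multiplied by $z_\alpha$, equals $4r_n(V)/5$. At $r=(1+\eta)r_n(V)$, both probabilities in (3.1) therefore have upper limit at most $\Phi\{-(1+\eta)z_\alpha\}<\alpha$.

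This holds along every such sequence of models and every subsequence. A diagonal argument gives $\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(f,\delta)/r_n(V)\le1$.

*Lower bound in (a).* By the central limit theorem, $\bar{\mathcal F}$ contains the $N(0,s)$ density $\phi_s$ for every $s>0$. It also contains $g_0(x)=\frac2\pi(1+x^2)^{-2}$, which is a normal scale mixture with finite variance.

Let $X$ have an asymmetric density in $\mathcal F$. Enumerate as $g_1,g_2,\dots$ the convolutions of $\phi_s$ with the law of $\sigma X$, for rational $s>0$ and rational $\sigma\ge0$. Choose $\pi_j>0$, $j\geq0$, with $\sum_j\pi_j=1$ and $\sum_j\pi_j\{I(g_j)+\operatorname{var}(g_j)\}<\infty$. Put

$$g=(1-\eta)\,f*\phi_\eta+\eta\sum_{j\ge0}\pi_jg_j.$$

Then $g\in\bar{\mathcal F}$, and $I(g)<\infty$ by convexity of Fisher information. Also $\|g-f\|\to0$ as $\eta\downarrow0$. We claim that

$$\psi\in L^2(g)\ \text{ and }\ \int\psi g_j=0\ \text{ for all }j\ge1\quad\Longrightarrow\quad\psi\text{ is a multiple of }x. \tag{A.6}$$

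Since $g\ge\eta\pi_0g_0$, such a $\psi$ lies in the Hilbert space $\mathcal H=\{\psi:\psi/(1+x^2)\in L^2(dx)\}$. Translation by $y$ has norm at most $2(1+y^2)$ on $\mathcal H$. Therefore $\psi^{(\sigma)}(x)=E\psi(x+\sigma X)$ also lies in $\mathcal H$.

For rational $\sigma\ge0$, we have $\int\psi^{(\sigma)}\phi_s=0$ for all rational $s>0$, and hence for all $s>0$ by continuity. Uniqueness of Laplace transforms shows that $\psi^{(\sigma)}$ is odd. In particular $\psi=\psi^{(0)}$ is odd, and so

$$E\{\psi(x+\sigma X)-\psi(x-\sigma X)\}=\psi^{(\sigma)}(x)+\psi^{(\sigma)}(-x)=0.$$

The Fourier transform maps $\mathcal H$ onto the Sobolev space $H^{-2}$. The function $Q(\xi)=E\sin(\xi X)$ has two bounded continuous derivatives, so it is a multiplier on $H^2$ and on $H^{-2}$. The last display becomes $Q(\sigma\xi)\hat\psi(\xi)=0$.

A test function supported in $\{\xi:Q(\sigma\xi)\ne0\}$ remains in $H^2$ after division by $Q(\sigma\xi)$. Thus $\hat\psi$ vanishes on that open set. Because $X$ is asymmetric, $Q$ is a nonzero continuous odd function. These open sets therefore cover $\mathbb R\setminus\{0\}$ as $\sigma$ ranges over the positive rationals.

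So $\hat\psi$ is supported at zero, and $\psi$ is a polynomial. An odd polynomial in $\mathcal H$ is a multiple of $x$. This proves (A.6).

Each $g_j/g$ is bounded and orthogonal to $x$ in $L^2(g)$. By (A.6), the closed span of these functions is the whole orthogonal complement of $x$. That complement contains $-g'/g-x/\operatorname{var}(g)$, since $-\int xg'=1$. Hence there is a finite linear combination $w$ of the $g_j$ with

$$\int\frac{(g'+w)^2}g\le\frac1{\operatorname{var}(g)}+\eta.$$

Replace $w$ by $w-g\int w$. This centres $(g'+w)/g$, so it does not increase the integral. Now $\int w=0$ and $|w|\le cg$. For small $|\theta|$, $g-\theta w$ is a mixture of the same components as $g$, and so lies in $\bar{\mathcal F}$. Apply Lemma 4 and let $\eta\downarrow0$. Since $\operatorname{var}(g)\to\operatorname{var}(f)$, the lower bound follows.

*Lower bounds in (b) and (c).* By reflection, assume $\tau\le1/2$. Let $\psi^*$ be the projection of $-f'/f$ onto the closed span of $\{\psi_\tau(u\,\cdot):u>0\}$ in $L^2(f)$. Integration by parts gives $d_k=-\int\psi_\tau(u_kx)f'(x)\,dx$, so $\int\psi^{*2}f=J_\tau(f)$.

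Put $w^*=-f'-\psi^*f$. By the definition of the projection, $w^*$ is the density of a $\tau$-symmetric signed measure. It satisfies

$$\int w^*=0,\qquad\int\frac{w^{*2}}f<\infty,\qquad\int\frac{(f'+w^*)^2}f=J_\tau(f).$$

In case (c), $w^*$ is odd by construction and even by (A.4). So $w^*=0$ and $J_{1/2}(f)=I(f)$. Lemma 4 with $g=f$ and $w=0$ finishes this case.

In case (b), write $f$ as the density of $RB_\tau$, where $R$ has density $f/(1-\tau)$ on $(0,\infty)$. Let $k=w^*/f$ on $(0,\infty)$. Applying (A.4) to $w^*$ gives

$$w^*(x)=f(x)\,E\{k(R)\mid RB_\tau=x\},\qquad Ek(R)=0,\qquad Ek(R)^2<\infty.$$

Choose bounded functions $k_j$ with $Ek_j(R)=0$ and $k_j(R)\to k(R)$ in $L^2$. Put $w_j(x)=f(x)E\{k_j(R)\mid RB_\tau=x\}$. Conditional expectation is a contraction in $L^2$, so $\int(f'+w_j)^2/f\to J_\tau(f)$.

For small $|\theta|$, $f-\theta w_j$ is the scale mixture of $B_\tau$ obtained by multiplying the density of $R$ by $1-\theta k_j$. It therefore belongs to $\mathcal S_\tau\cap\mathcal P_p$. Lemma 4 with $g=f$ and $w=w_j$ completes the proof as $j\to\infty$. ∎
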